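# Compatible Barrier Gains for the Accelerated Safe Gradient Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter determines when the constraints of the accelerated safe gradient flow (A-SGF) may be given different barrier gains. For affine constraints, a finite recursion on the gains produces one number, the compatibility margin. The quadratic program defining the flow stays feasible along every trajectory from rest, on every polyhedron, if and only if the margin is nonnegative. For large gains, the same condition is necessary and sufficient for convergence, and a shifted version gives the Nesterov rate with an absolute constant. A negative margin produces periodic orbits however large the gains are, even with a quadratic objective and a globally Lipschitz vector field. For critically damped barriers, the condition is that the largest gain be at most $4.5911\ldots$ times the smallest.

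## I. Introduction

The A-SGF of Gao and Martínez [1] adds momentum to the safe gradient flow [2]. It passes Nesterov's acceleration through a quadratic program (QP) built from second-order control barrier functions (CBFs) [3], and each constraint carries its own pair of gains. The convergence theorem of [1], however, gives all constraints the same pair. It is natural to ask whether that restriction matters, since one may wish to approach some constraints more cautiously than others.

Existing results on multiple high-order CBFs either share gains or fix the constraints. Box constraints are compatible when opposite faces have the same gains [4]. The construction for polyhedra in [5] uses a common first-order gain. For given constraints, [6] and [7] certify feasibility on a region, and [6] also selects the final gains. Safety filters are known to create limit cycles [8]. Their stability has been analyzed for linear systems with one affine constraint [9], and with several first-order constraints sharing a gain [10].

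A condition on the gains alone must cover all polyhedra at once. Moreover, requiring feasibility on the whole lifted safe set, as in [1], is too strong, because some of its states cannot be reached from rest. For critically damped barriers, that requirement fails once the gain ratio exceeds $2$, whereas the true threshold is $4.5911\ldots$

We obtain the exact condition for any number of affine constraints. First, we define a compatibility margin and show that the QP stays feasible when it is nonnegative. Second, we prove convergence, with an explicit rate, when each pair of gains sums to at least $6\sqrt\kappa$, where $\kappa$ is the condition number. We do not optimize this size condition; the one in [1, Thm. IV.8] is of order $\kappa^{3/2}$. Third, a negative margin is shown to cause both loss of feasibility and periodic orbits. Finally, we evaluate the margin in examples, one of which shows that testing constraints in pairs is not enough.

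Our nonnegative kernels are in the spirit of Zames–Falb multipliers [11]. The rate proof adapts the energy argument for second-order projection dynamics [12], [13] to the Lyapunov variables of [14].

*Notation:* $[k]=\{1,\dots,k\}$, $[a]_+=\max\{a,0\}$, and $|\cdot|$ is the Euclidean norm. We write $(\nu*w)(t)=\int_0^\infty\nu(u)w(t-u)\,du$, and $\hat\nu$ for the Laplace transform. For a polynomial $\pi$, $\pi y$ means $\pi(d/dt)y$.

## II. Preliminaries and Problem Formulation

### A. Constrained Optimization and the A-SGF

Fix $k$ and $0<\mu<L$, and put $\kappa=L/\mu$ and $s=1/\sqrt\kappa$. Consider
$$\min_{x\in\mathbb R^n}J(x)\quad\text{s.t.}\quad h_i(x)\ge0,\ \ i\in[k].\tag{1}$$

**Assumption II.1** (Problem class). The objective $J\in C^2$ satisfies $\mu I\preceq\nabla^2J\preceq LI$. The $h_i$ are affine and satisfy Slater's condition.

A *problem* always means an instance of (1), in any dimension, that satisfies this assumption. Its feasible set is $\mathcal C$, its optimizer is $x^\star$, and $f=J/L$.

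Given gains $c_{i,1},c_{i,2}>0$, let
$$\pi_i(p)=(p+c_{i,1})(p+c_{i,2})=p^2+\beta_ip+\alpha_i,$$
$$\varphi_i(x,v;a)=\nabla h_i^\top(a+\beta_iv)+\alpha_ih_i(x).$$

**Definition II.2** (A-SGF [1]). With $a_{\rm nom}=-2sv-\nabla f(x)$, the A-SGF is
$$\dot x=v,\qquad\dot v=\arg\min_a\{|a-a_{\rm nom}|^2:\ \varphi_i(x,v;a)\ge0,\ i\in[k]\}.\tag{2}$$

A *trajectory from rest* has $x(0)\in\mathcal C$ and $v(0)=0$. We extend it by $x(t)=x(0)$ for $t<0$. We write $w_i=\pi_ih_i(x(\cdot))$ for the value of $\varphi_i$ along a trajectory.

We use the following fact [15]. For a fixed matrix $A$, the projection of a point onto $\{a:Aa\ge b\}$ is globally Lipschitz in the point and in $b$, over all $b$ for which the set is nonempty.

### B. Impulse Responses

Let $g_i:\mathbb R\to\mathbb R$ solve $\pi_ig_i=0$ with $g_i(0)=0$ and $\dot g_i(0)=1$. Since $\pi_i$ has real roots, $g_i(t)$ has the sign of $t$. A solution of $\pi_iy=0$ that vanishes at $\tau$ equals $\dot y(\tau)g_i(\cdot-\tau)$.

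If $y$ is constant on $(-\infty,0]$, or periodic, and has a locally Lipschitz derivative, then
$$y=g_i*\pi_iy,\qquad\dot y=\dot g_i*\pi_iy.\tag{3}$$

### C. Problem Formulation

**Problem 1.** Characterize the gains for which, in every problem, all trajectories from rest exist for all time and converge to $x^\star$.

## III. Compatible Gains

We look for an acceleration whose barrier values are nonnegative combinations of past barrier values. The construction starts from pure braking and adds a delayed term whenever one of the weights is about to become negative.

Choose $j_0\in[k]$ minimizing $\beta_i$, with ties broken by the least $\alpha_i$. Write $\pi_0,\beta_0,\alpha_0$ for its data, set $t_0=0$, and define on $[0,\infty)$
$$\nu_i^0=(\beta_i-\beta_0)\dot g_i+(\alpha_i-\alpha_0)g_i.$$
For $l=1,2,\dots$, proceed as follows.

1. If all $\nu_i^{l-1}$ are nonnegative, stop, and set $N=l-1$ and $\nu_i=\nu_i^N$.
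2. Otherwise, let $t_l=\inf\{t\ge0:\min_i\nu_i^{l-1}(t)<0\}$. Among the indices with $\nu_i^{l-1}(t_l)=0$, let $j_l$ minimize $\dot\nu_i^{l-1}(t_l)$, and call this minimum $-D_l$.
3. Set $\nu_i^l(t)=\nu_i^{l-1}(t)+D_l\,g_i([t-t_l]_+)$ for every $i$.

**Lemma III.1** (Termination). The recursion stops with $N\le k-1$. It gives $0<t_1<\dots<t_N$, $D_l>0$, and distinct polynomials $\pi_{j_0},\dots,\pi_{j_N}$. With $t_{N+1}=\infty$,
$$\nu_i\ge0,\qquad\nu_{j_l}=0\ \text{ on }[t_l,t_{l+1}).\tag{4}$$

*Proof.* We show by induction that each $\nu_i^l$ is nonnegative up to some time beyond $t_l$, and that $\nu^l_{j_l}=0$ on $[t_l,\infty)$. For $l=0$, either $\nu_i^0(0)=\beta_i-\beta_0>0$ or $\nu_i^0=(\alpha_i-\alpha_0)g_i\ge0$. Also $\nu^0_{j_0}=0$.

The claim for $l-1$ gives $t_l>t_{l-1}$. On $(t_{l-1},\infty)$ we have $\pi_i\nu_i^{l-1}=0$, so each kernel vanishing at $t_l$ is a multiple of $g_i(\cdot-t_l)$ there. The least coefficient is $-D_l$, and it is negative by the definition of $t_l$. Step 3 makes all these coefficients nonnegative and that of $j_l$ zero. This completes the induction.

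Thus $\nu_{j_l}^l\ge0$ everywhere. Later steps only increase this kernel, and only after $t_{l+1}$. Constraints with equal polynomials have equal kernels, so no polynomial is selected twice. ∎

**Definition III.2** (Compatibility margin). Let
$$m(r)=\pi_0(-r)-\sum_{l=1}^ND_le^{rt_l}.$$
The *compatibility margin* is $m(0)$. The gains are *compatible* if $m(0)\ge0$.

The function $m$ is decreasing on $[0,\beta_0/2]$. Multiplying all gains by $\lambda>0$ replaces $m(r)$ by $\lambda^2m(r/\lambda)$, so compatibility depends only on their ratios.

The definition of the kernels gives
$$\pi_i(p)\bigl(1-\hat\nu_i^l(p)\bigr)=\pi_0(p)-\sum_{j=1}^lD_je^{-pt_j}.\tag{5}$$
For $y$ as in (3), it also gives
$$\nu_i*\pi_iy=(\beta_i-\beta_0)\dot y+(\alpha_i-\alpha_0)y+\sum_lD_l\,y(\cdot-t_l).\tag{6}$$
Consider the delayed braking acceleration
$$b(t)=-\beta_0v(t)-\sum_lD_l\bigl(x(t)-x(t-t_l)\bigr).$$
Applying (6) to $y=h_i(x)$ yields
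$$\varphi_i(x,v;b)=\nu_i*w_i+m(0)h_i(x).\tag{7}$$
We use $b$ only as a certificate. The flow (2) is unchanged.

**Theorem III.3** (Feasibility from rest). If the gains are compatible, every trajectory from rest exists for all $t\ge0$, is unique, and stays in $\mathcal C$. The same holds with any globally Lipschitz nominal acceleration.

*Proof.* Let $\omega(x,v)$ be the least $\omega\ge0$ for which the inequalities $\varphi_i(x,v;a)\ge-\omega$ have a common solution. By linear programming duality, $\omega$ is a maximum of finitely many affine functions. Using these inequalities in (2) defines a globally Lipschitz *relaxed flow*, which agrees with (2) wherever the QP is feasible.

Along a relaxed trajectory from rest, $w_i\ge0$ for $t<0$ and $w_i\ge-\omega$ for $t\ge0$. By (3), the right side of (7) equals $(\nu_i+m(0)g_i)*w_i$. These kernels take values in some interval $[0,K]$, so $\varphi_i(x,v;b)\ge-K\int_0^t\omega$ for every $i$. Hence $\omega(t)\le K\int_0^t\omega$, and Grönwall's inequality gives $\omega\equiv0$. Finally, $h_i(x)=g_i*w_i\ge0$. ∎

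## IV. Acceleration under Compatible Gains

The same certificate yields a dissipation inequality, because its delays are automatically short.

**Lemma IV.1** (Moments of the delays). Let $0\le r\le\beta_0/2$ and $m(r)\ge0$. Put $A_l=D_le^{rt_l}$ and $B=\beta_0-2r$. Then
$$\sum_lA_lt_l^2\le1,\qquad E:=\sum_lA_lt_l\le B/2.$$

*Proof.* Assume $N\ge1$, and let $c\ge\beta_0/2$ be the larger gain of constraint $j_N$. The kernel $\nu_{j_N}$ has compact support, so its transform is entire. Evaluating (5) at $p=-c$ and using $\alpha_0\le\beta_0^2/4$ gives
$$0<\sum_lA_le^{(c-r)t_l}=\pi_0(-c)\le(c-\beta_0/2)^2\le(c-r)^2.$$
The first bound follows from $u^2\le e^u$ for $u\ge0$. Since $m(r)\ge0$, we also have $\sum_lA_l\le\pi_0(-r)\le B^2/4$. Cauchy–Schwarz gives the second bound. ∎

**Theorem IV.2** (Convergence and rate). Suppose that the gains are compatible and that $\beta_i\ge6\sqrt\kappa$ for all $i$. Then every trajectory from rest converges to $(x^\star,0)$. For each $r\in[0,s]$ with $m(r)\ge0$,
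$$J(x(t))-J(x^\star)\le16\,e^{-rt}\bigl(J(x(0))-J(x^\star)\bigr).\tag{8}$$
In particular, $m(s)\ge0$ gives the nominal rate $1/\sqrt\kappa$.

*Proof.* Translate so that $x^\star=0$. Put $\sigma=s-r$, $\mathcal D=d/dt+r$, $\xi=\mathcal Dx$, $\eta=\mathcal D\xi$, and
$$F=f-f(0),\qquad U=F-\tfrac12r(2s-r)|x|^2,\qquad G=\nabla U(x).$$
Since $r(2s-r)\le s^2$, the function $U$ is convex, $1$-smooth, and nonnegative on $\mathcal C$, with $U(0)=0$. Write $x_0,F_0,U_0$ for initial values. Note that $Bs\ge4$ and
$$|\xi|^2=|v|^2+r\,\mathcal D|x|^2.\tag{9}$$

*Step 1: the projection inequality.* Let $b_r=b-(m(0)-m(r))x$. By (7),
$$\varphi_i(x,v;b_r)=\nu_i*w_i+m(r)h_i(x)+(m(0)-m(r))h_i(0)\ge0.$$
Thus $b_r$ is feasible for the QP, and $(\dot v-a_{\rm nom})^\top(\dot v-b_r)\le0$. With $\zeta_l=x(t)-e^{-rt_l}x(t-t_l)$, this reads
$$(\eta+2\sigma\xi+G)^\top\Bigl(\eta+B\xi+\sum_lA_l\zeta_l\Bigr)\le0.\tag{10}$$

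*Step 2: the terms without $G$.* Taylor's formula for $u\mapsto e^{-ru}x(t-u)$ gives $\sum_lA_l\zeta_l=E\xi-\psi$, where
$$\psi(t)=\sum_lA_l\int_0^{t_l}(t_l-u)e^{-ru}\eta(t-u)\,du.$$
We have $\eta=r^2x_0$ for $t<0$. Young's convolution inequality and Lemma IV.1 therefore give
$$\int_0^te^{ru}|\psi|^2du\le\tfrac14\int_0^te^{ru}|\eta|^2du+\tfrac14r^3|x_0|^2.\tag{11}$$
Let $B'=B+E+2\sigma\le2B$. We use
$$\eta^\top\xi=\tfrac12\mathcal D|\xi|^2+\tfrac r2|\xi|^2,\qquad(\eta+2\sigma\xi)^\top\psi\le\tfrac12|\eta|^2+2\sigma^2|\xi|^2+|\psi|^2,$$
together with $B'r/2+2\sigma(B+E-\sigma)\ge Bs/2$. These show that the terms of (10) without $G$ sum to at least
$$\tfrac12|\eta|^2-|\psi|^2+\tfrac{B'}2\mathcal D|\xi|^2+\tfrac{Bs}2|\xi|^2.$$

*Step 3: the terms with $G$.* Convexity and $U(0)=0$ give
$$G^\top\xi\ge\mathcal DU,\qquad G^\top\zeta_l\ge U(x(t))-e^{-rt_l}U(x(t-t_l)).$$
Since $U\ge0$ on $\mathcal C$, the second bound implies $\int_0^te^{ru}G^\top\zeta_l\,du\ge-t_lU_0$. By smoothness and (9),
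$$G^\top\eta=\mathcal D(G^\top\xi)-\xi^\top\nabla^2U\,v\ge\mathcal D\bigl(G^\top\xi+\tfrac r2|x|^2\bigr)-|\xi|^2.$$

*Step 4: integration.* Define
$$V=G^\top\xi+BU+\tfrac{B'}2|\xi|^2+\tfrac r2|x|^2,\qquad I(t)=\tfrac14\int_0^te^{ru}\bigl(Bs|\xi|^2+|\eta|^2\bigr)du.$$
Multiply (10) by $e^{rt}$ and integrate. Steps 2 and 3, with $Bs/2-1\ge Bs/4$, give
$$e^{rt}V(t)+I(t)\le V(0)+EU_0+\tfrac14r^3|x_0|^2.$$
Initially $\xi=rx_0$, and smoothness gives $G^\top x_0\le U_0+|x_0|^2/2$. The right side is therefore at most
$$(r+B+E)U_0+\bigl(Br^2+r+\tfrac14r^3\bigr)|x_0|^2\le2BU_0+\tfrac32Brs|x_0|^2\le3BF_0.$$
Since $V\ge\mathcal DU+BU$, the function $\Phi=e^{rt}U\ge0$ satisfies
$$\dot\Phi+B\Phi+I\le3BF_0.$$
Hence $\Phi\le3F_0$. Also $I\le3BF_0$, since otherwise the nondecreasing function $I$ would drive $\Phi$ negative. Integrating (9) now gives $re^{rt}|x|^2\le r|x_0|^2+12F_0/s$. Thus $e^{rt}F\le3F_0+F_0+12F_0$, which is (8).

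*Step 5: convergence.* Take $r=0$. Then $x$ is bounded and $v,\dot v\in L^2$, so $v\to0$. The limit set is invariant under the relaxed flow, so it consists of equilibria $(\bar x,0)$ with $\bar x\in\mathcal C$. At such a point, $-(\min_i\alpha_i)\bar x$ is feasible for the QP. The projection inequality gives $\nabla f(\bar x)^\top\bar x\le0$, so $f(\bar x)\le f(0)$ and $\bar x=0$. ∎

## V. Failure under Incompatible Gains

Suppose now that $m(0)<0$, so that $N\ge1$. Relabel constraint $j_l$ as $l$, for $l=0,\dots,N$. Each remaining constraint is taken to be $1+u\ge0$ on a new coordinate $u$, with $u^2/2$ added to $f$. These coordinates decouple, and we omit them. The last unit vector of $\mathbb R^{N+1}$ is denoted $e_N$.

### A. A Motion That Exhausts the Barrier Slack

A *schedule* is a list $0<\theta_N<\dots<\theta_1$. With $\theta_{N+1}=-\infty$ and $\theta_0=\infty$, its *phase* $l$ is the interval $(\theta_{l+1},\theta_l)$. Its *motion* is the unique $C^1$ curve $H:\mathbb R\to\mathbb R^{N+1}$ such that:

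- $\sum_iH_i=1$ at all times;
- $H=e_N$ in phase $N$;
- $\pi_iH_i=0$ in phase $l$ for every $i\ne l$.

The *slack* $S=\sum_i(\beta_i\dot H_i+\alpha_iH_i)$ is continuous. In phase $l$ it equals $\pi_lH_l$.

**Lemma V.1** (Transversal loss of slack). For some schedule, $S$ has a first zero $t_c$, this zero is not a switching time, and $\dot S(t_c)<0$.

*Proof.* Summing (6) gives $\sum_l\nu_l*\pi_lH_l=S-m(0)$. Let $T=t_N+1$. For the schedule $\theta_l=T-t_l$, the left side vanishes at $T$ by (4). Hence $S(T)=m(0)<0$, while $S=\alpha_N>0$ in phase $N$.

Fix a small $\gamma<\min\{1,\frac12\min_l(t_l-t_{l-1})\}$ such that $S<0$ on $[T-\gamma,T+\gamma]$ whenever each $\theta_l$ is within $\gamma$ of $T-t_l$. It suffices to choose $\theta_N,\dots,\theta_1$ successively in these ranges so that $S(\theta_l)\ne0$ and all zeros in phase $l-1$ are simple.

Suppose $\theta_N,\dots,\theta_{l+1}$ have been chosen. Let $W=\pi_lH_l$ for the motion that never leaves phase $l$. It is analytic on $(\theta_{l+1},\infty)$ and tends to $\alpha_l$, so $W(\theta)\ne0$ for almost every $\theta$ there. Let $\chi=\pi_{l-1}g_l$. This solves $\pi_l\chi=0$ and is nontrivial, since $\pi_{l-1}\ne\pi_l$.

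If $\theta_l=\theta$, the slack in phase $l-1$ is
$$S(t;\theta)=\alpha_{l-1}-\sum_{i>l}\pi_{l-1}H_i(t)-\int_{-\infty}^\theta\chi(t-u)W(u)\,du.$$
The functions $H_i$, $i>l$, decay and do not depend on $\theta$. Thus $\partial_\theta S=-\chi(t-\theta)W(\theta)$. Where this is nonzero, the zero set of $S$ is a smooth curve. Apply Sard's theorem to its projection on the $\theta$-axis. For almost every $\theta$, all zeros $t$ with $\chi(t-\theta)\ne0$ are then simple.

It remains to exclude a zero at $t=\theta+\tau$ when $\chi=Dg_l(\cdot-\tau)$, with $\tau>0$ and $D\ne0$.

*Case $l=1$.* Here $\chi=-\nu_1^0$, so $\tau=t_1$. Then $S(\theta+\tau;\theta)<0$ by the choice of $\gamma$.

*Case $D<0$.* The function $\theta\mapsto S(\theta+\tau;\theta)$ is analytic. Since $\int_0^\infty g_l=1/\alpha_l$, it tends to $\alpha_{l-1}-D>0$. It is therefore nonzero almost everywhere.

*Case $l\ge2$, $D>0$.* Since $\pi_{l-1}/\pi_l=1+\hat\chi$, equation (5) gives $1-\hat\nu_l^{l-1}=(1+\hat\chi)(1-\hat\nu_{l-1}^{l-1})$. For $t>t_{l-1}$, this says
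$$-D_l\,g_l(t-t_l)=-\chi(t)+\int_0^{t_{l-1}}\nu_{l-1}(u)\chi(t-u)\,du.$$
Both sides are entire in $t$, so we may set $t=\tau$. The right side becomes $D\int_0^{t_{l-1}}\nu_{l-1}(u)g_l(-u)\,du\le0$, so $\tau\ge t_l$. Phase $l-1$ has length at most $t_l-t_{l-1}+2\gamma<t_l$, so it ends before $\theta+\tau$. ∎

### B. Quadratic Problems That Follow the Motion

Fix this schedule. We use a thin feasible set whose long coordinate $z$ acts as a clock. Let $\mathcal Y=\{y\in\mathbb R^{N+1}:\sum_ly_l=0\}$, write $x=(z,\epsilon y)\in\mathbb R\times\mathcal Y$, and take the constraint vector
$$h=y+(1+\iota z)e_N,\qquad\iota\in\{0,1\}.$$
For $\iota=0$, the feasible set is a prism over a simplex. For $\iota=1$, it is a cone with linearly independent constraint gradients.

Given a strictly decreasing function $Z$ on $[0,\infty)$, define $P,Q\in\mathcal Y$ by
$$P_l-P_{l-1}=1,\qquad Q_l-Q_{l-1}=-Z(\theta_l).$$
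For $t\ge0$ in phase $l$, the unique largest coordinate of $Z(t)P+Q$ is the $l$-th.

With $\vartheta=(1-s^2)/(1+|P|^2)$, $\delta>0$ and $0<\epsilon\le\delta^2$, set
$$f=\tfrac{s^2}2|x|^2+\vartheta\epsilon^2\Bigl[\tfrac12\bigl(z/\delta^2-P^\top y\bigr)^2-Q^\top y/\delta\Bigr].$$
Its Hessian in $x$ lies between $s^2I$ and $I$. The nominal accelerations are
$$\begin{aligned}\ddot z_{\rm nom}&=-2s\dot z-s^2z-\vartheta\epsilon^2\delta^{-2}\bigl(z/\delta^2-P^\top y\bigr),\\ \ddot y_{\rm nom}&=\frac\vartheta\delta\Bigl(\frac z\delta P+Q\Bigr)-2s\dot y-s^2y-\vartheta(P^\top y)P.\end{aligned}\tag{12}$$

The QP minimizes $(\ddot z-\ddot z_{\rm nom})^2+\epsilon^2|\ddot y-\ddot y_{\rm nom}|^2$. For fixed $\ddot z$, the vector $w$ is a translate of $\ddot y$. It is therefore the projection of the same translate of $\ddot y_{\rm nom}$ onto the simplex
$$\Bigl\{w\ge0:\ \sum_lw_l=\iota\ddot z+\sum_l(\beta_l\dot h_l+\alpha_lh_l)\Bigr\}.\tag{13}$$
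If one coordinate of the projected point exceeds all others by the prescribed sum, the projection vanishes in all other coordinates.

**Lemma V.2** (Tracking). Consider solutions on $[0,t']$ along a sequence $\delta\to0$, with $w$ given by this projection. Suppose that $h,\dot h,\ddot h$ are uniformly bounded, $(h,\dot h)(0)\to(e_N,0)$, and $z/\delta\to Z$. Then $(h,\dot h)\to(H,\dot H)$ uniformly on $[0,t']$.

*Proof.* By (12), at each time in phase $l$, the lead of coordinate $l$ tends to infinity. Thus $w_i\to0$ boundedly and almost everywhere outside phase $i$. Also $\sum_ih_i\to1$. Every Arzelà–Ascoli limit therefore satisfies the equations that define $H$. ∎

**Proposition V.3** (Loss of feasibility). If $m(0)<0$, there is a problem with a quadratic objective in which some trajectory from rest cannot be continued for all time.

*Proof.* Take $\iota=0$, $\epsilon=\delta^3$ and $Z(t)=(1+st)e^{-st}$, and start from rest at $(z,y)=(\delta,0)$. Suppose that solutions exist on $[0,t_c+1]$ along a sequence $\delta\to0$.

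By (13), $0\le w_i\le\sum_l(\beta_l\dot h_l+\alpha_lh_l)$. Grönwall's inequality then bounds $h,\dot h,\ddot h$ uniformly. The coordinate $z$ is unconstrained, so (12) gives $z/\delta\to Z$. Lemma V.2 now implies $S\ge0$ on $[0,t_c+1]$, contradicting Lemma V.1. ∎

**Remark V.1.** This is consistent with [1, Cor. III.4], which assumes a direction along which all the $h_i$ increase, whether active or not. Contrary to the remark following that corollary, Slater's condition does not provide such a direction: an interval has none.

### C. Periodic Orbits

In the cone, the QP is always feasible. When the slack runs out, the filter restores it by throwing the trajectory toward the wide end, which rewinds the clock.

**Theorem V.4** (Periodic orbits). Suppose that $m(0)<0$ and all gains are at least $s$. Then there is a problem in $\mathbb R^k$, with a quadratic objective and linearly independent constraint gradients, whose A-SGF is globally Lipschitz and has a nonconstant feasible periodic orbit. For a nonempty open set of feasible initial positions, the trajectory from rest does not converge.

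*Proof.* Take $\iota=1$ and $Z(t)=e^{-st}$. Linear independence makes the QP feasible everywhere, so the vector field is globally Lipschitz. Put
$$\xi=\dot z+sz,\qquad\Sigma=\sum_l(\beta_l\dot h_l+\alpha_lh_l)-2s\dot z-s^2z.$$

*Step 1: the limit $\epsilon\to0$.* Fix $\delta$. The feasible values of $\ddot z$ form the half-line on which (13) is nonempty. Compare the optimal cost with that of a feasible point whose $\ddot z$ is the projection of $\ddot z_{\rm nom}$ on this half-line. The comparison shows that the optimal $\ddot z$ is within $O(\epsilon)$ of that projection.

In the variables $(z,\xi,y,\dot y)$, the vector field therefore converges locally uniformly to the Lipschitz field
$$\dot\xi+s\xi=[-\Sigma]_+,\qquad\pi_lh_l=w_l\ge0,\qquad\sum_lw_l=[\Sigma]_+,\tag{14}$$
where $w$ is still the projection described above. This field has linear growth, uniformly in $\delta$. Moreover,
$$\dot\Sigma=\ell+O([\Sigma]_+),\tag{15}$$
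where $\ell$ is an affine function of the state. Neither $\ell$ nor the implied constant depends on $\delta$.

With $\rho=(\ln(1/\delta))^{-1/2}$, define the compact convex section
$$\mathcal B=\{z=\delta,\ |\xi|\le\rho\delta,\ |y|\le\rho,\ |\dot y|\le\rho\}.$$

*Step 2: departure from $\mathcal B$.* Let $\delta\to0$, and take any solutions of (14) starting in $\mathcal B$. A subsequence converges uniformly on bounded time intervals. The limit has $\Sigma(0)=\alpha_N>0$. Let $t'\le t_c$ be maximal such that its $\Sigma$ is positive on $[0,t')$.

On compact subintervals of $[0,t')$, the approximating solutions eventually satisfy $\dot\xi+s\xi=0$, so $z/\delta\to e^{-st}$. By Lemma V.2, the limit has $z=0$, $h=H$ and $\Sigma=S$ on $[0,t']$. Hence $t'=t_c$.

By (15), $\ell=\dot S(t_c)<0$ at time $t_c$. Relation (15) holds almost everywhere along the limit, so $\Sigma<0$ on some interval $(t_c,T_1]$. The uniform bounds allow $T_1$ to be chosen independently of the subsequence. On this interval $w=0$, which determines the limit uniquely, and $\dot\xi+s\xi>0$.

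Consequently, the state at time $T_1$ converges, uniformly over initial states in $\mathcal B$, to a point with $z>0$ and $\xi>0$. Let $\mathcal K\subset\{z>0,\ \xi>0\}$ be a compact neighborhood of both this point and the rest state with $(z,y)=(1,0)$.

*Step 3: return to $\mathcal B$.* Start in $\mathcal K$, and first consider (14) with the projection replaced by $w=[\Sigma]_+e_N$. This system does not depend on $\delta$. Both $z$ and $\xi$ stay positive. Since $\pi_ly_l=0$ for $l<N$ and all gains are at least $s$, we have $|y|+|\dot y|=O(e^{-st/2})$. Furthermore,
$$\Sigma=\alpha_N+(\beta_N-2s)\xi+\pi_N(-s)z+O(|y|+|\dot y|),$$
and the coefficients of $\xi$ and $z$ are nonnegative. Thus $[-\Sigma]_+$ is bounded and vanishes after some time $T_2$, uniformly over $\mathcal K$. The solutions are uniformly bounded, and for $u\ge0$,
$$\xi(T_2+u)=\xi(T_2)e^{-su},\qquad z(T_2+u)=\bigl(z(T_2)+u\,\xi(T_2)\bigr)e^{-su}.$$

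Since $z(t)\ge z(0)e^{-st}$, the first time at which $z=\delta$ satisfies $T_\delta\ge s^{-1}\ln(1/\delta)-O(1)$. For small $\delta$, at that time,
$$0<\xi\le\frac{\delta}{T_\delta-T_2}=O(\rho^2\delta),\qquad|y|+|\dot y|=O(\sqrt\delta),\qquad\dot z<0.$$
So the solution meets the relative interior of $\mathcal B$ transversally.

While $z\ge\delta$, the last coordinate of $(z/\delta)P+Q$ leads the others by at least $1-e^{-s\theta_N}>0$. For small $\delta$, the projection therefore does give $w=[\Sigma]_+e_N$ along these bounded solutions. Hence they solve (14) up to time $T_\delta$.

*Step 4: positive $\epsilon$.* Fix $\delta$ so small that Step 3 applies, $z>2\delta$ on $\mathcal K$, and the time-$T_1$ map sends $\mathcal B$ into the interior of $\mathcal K$. By compactness and transversality, the departure and the return persist for the A-SGF when $\epsilon>0$ is small. The first crossing of $z=\delta$ after time $T_1$ then defines a continuous map $\mathcal B\to\mathcal B$.

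Brouwer's theorem gives a periodic orbit. It is nonconstant because it visits both $\mathcal B$ and $\mathcal K$, and it is feasible by (3). Trajectories from rest near $(z,y)=(1,0)$ visit both sets at arbitrarily late times, so they do not converge. Their initial positions include an open set of strictly feasible points. ∎

Theorems III.3, IV.2 and V.4, together with Proposition V.3, give the following answer to Problem 1.

**Theorem V.5** (Exact gain condition).

1. All trajectories from rest exist for all time, in every problem, if and only if $m(0)\ge0$.
2. Suppose that $c_{i,1},c_{i,2}\ge1/\sqrt\kappa$ and $c_{i,1}+c_{i,2}\ge6\sqrt\kappa$ for all $i$. Then all trajectories from rest converge to the optimizer, in every problem, if and only if $m(0)\ge0$. The equivalence remains true when only quadratic objectives and linearly independent constraint gradients are allowed.

## VI. Examples

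**One shared gain.** Suppose constraint $i$ has gains $\{c,c_i\}$, and let $\underline c=\min_ic_i$. Then $\nu_i^0=(c_i-\underline c)e^{-c_it}\ge0$, so $N=0$ and $m(r)=(c-r)(\underline c-r)$. The choice $c_{i,1}=s$ of [1] therefore gives the nominal rate with arbitrary, unequal $c_{i,2}\ge6\sqrt\kappa$. So does a common second gain of that size with arbitrary $c_{i,1}\ge s$.

**Critically damped barriers.** Let $c_{i,1}=c_{i,2}=c_i$, with least value $\underline c$ and greatest value $\bar c>\underline c$. Put $\Delta_i=c_i-\underline c$ and $\Delta=\bar c-\underline c$. Then
$$\nu_i^0=\Delta_i(2-\Delta_it)e^{-c_it},\qquad t_1=2/\Delta,\qquad D_1=\Delta^2e^{-\bar ct_1}.$$
After $t_1$, the function $e^{c_it}\nu_i^1$ is affine with slope $\Delta^2e^{2(\Delta_i/\Delta-1)}-\Delta_i^2$. This is nonnegative because $e^{u-1}\ge u$. Hence $N=1$ and
$$m(r)=(\underline c-r)^2-\Delta^2e^{-2(\bar c-r)/\Delta}.$$
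Let $u_\star$ solve $\ln u=1+1/u$. For $r<\underline c$,
$$m(r)\ge0\iff\frac{\bar c-r}{\underline c-r}\le1+u_\star=4.5911\ldots$$
Thus, when $\underline c\ge3\sqrt\kappa$, the A-SGF converges from rest in every problem exactly when $\bar c/\underline c\le1+u_\star$. Above this ratio, periodic orbits occur already with two constraints in the plane.

For comparison, take $h_1=x$ with gain $\underline c$ and $h_2=1-x$ with gain $\bar c$. The state $(x,v)=(0,\bar c)$ lies in the lifted safe set $\{h_i\ge0,\ \dot h_i+c_{i,1}h_i\ge0\}$ of [1]. There the QP requires $-2\underline c\bar c\le a\le-\bar c^2$, which is impossible once $\bar c>2\underline c$.

**Pairwise compatibility is not enough.** Take the gains $(1,1)$, $(4,4)$ and $(2,M)$, with $M$ large. The first two are compatible by the preceding example. Against $(c,c)$ with $c\in\{1,4\}$, the kernel of $(2,M)$ is
$$\frac{(M-c)^2e^{-Mt}-(2-c)^2e^{-2t}}{M-2}.$$
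It gives $D_1=(2-c)^2e^{-2t_1}<c^2$, so the other two pairs are compatible as well.

For the triple, $t_1=2\ln(M-1)/(M-2)\to0$ and $D_1\to1$ as $M\to\infty$. The updated kernel of $(4,4)$ tends to $(6-8t)e^{-4t}$, so $t_2\to3/4$ and $D_2\to8e^{-3}$. Therefore $m(0)\to-8e^{-3}<0$.

## VII. Conclusion

For affine constraints, the sign of one margin decides whether a set of barrier gains keeps the A-SGF well defined from rest in every problem. For large gains, it also decides convergence. The counterexamples depend on the gains, and we leave open whether one fixed problem can fail under arbitrarily large common multiples of incompatible gains. Curved constraints and nonzero initial velocities are not treated here.

## References

[1] X. Gao and S. Martínez, "Accelerated safe gradient flow," arXiv:2610.02433, 2026.

[2] A. Allibhoy and J. Cortés, "Control-barrier-function-based design of gradient flows for constrained nonlinear programming," *IEEE Trans. Autom. Control*, vol. 69, 2024.

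[3] W. Xiao and C. Belta, "High-order control barrier functions," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[4] M. H. Cohen, E. Lavretsky, and A. D. Ames, "Compatibility of multiple control barrier functions for constrained nonlinear systems," arXiv:2509.04220, 2025.

[5] M. Alyaseen, N. Atanasov, and J. Cortés, "Safe control of second-order systems with linear constraints," arXiv:2503.10953, 2025.

[6] S. S. Mousavi, M. H. Cohen, P. Mestres, and A. D. Ames, "Feasibility and explicit safety filters for control barrier functions in linear systems," arXiv:2604.04235, 2026.

[7] S. S. Mousavi, X. Tan, and A. D. Ames, "From vertices to convex hulls: Certifying set-wise compatibility for CBF constraints," arXiv:2601.12885, 2026.

[8] P. Mestres, Y. Chen, E. Dall'Anese, and J. Cortés, "Control barrier function-based safety filters: Characterization of undesired equilibria, unbounded trajectories, and limit cycles," arXiv:2501.09289, 2025.

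[9] P. Mestres, S. S. Mousavi, and A. D. Ames, "Dynamical properties of safety filters for linear systems and affine control barrier functions," arXiv:2603.17401, 2026.

[10] S. S. Mousavi, P. Mestres, and A. D. Ames, "Stability analysis in multi-constraint safety filters for linear systems," arXiv:2606.15942, 2026.

[11] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, 1968.

[12] A. S. Antipin, "Minimization of convex functions on convex sets by means of differential equations," *Differential Equations*, vol. 30, 1994.

[13] R. I. Boţ, E. R. Csetnek, and S. C. László, "Approaching nonsmooth nonconvex minimization through second order proximal-gradient dynamical systems," arXiv:1711.06570, 2017.

[14] A. C. Wilson, B. Recht, and M. I. Jordan, "A Lyapunov analysis of accelerated methods in optimization," *J. Mach. Learn. Res.*, vol. 22, 2021.

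[15] N. D. Yen, "Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint," *Math. Oper. Res.*, vol. 20, 1995.
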